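# A Short Achievability Proof for Receiver Sensing with Security Constraints on Message and State

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmadipour, Wigger and Shamai gave an achievable rate-distortion region for a finite-alphabet wiretap channel whose state is known in advance to a randomized encoder. The receiver decodes a message and estimates the state, while the message and part of the state stay strongly secret. We give a short, self-contained proof for all rates below their bound. Our encoder occasionally ignores the codebook and sends an uncoded input. The true distribution then satisfies two pointwise inequalities, and one moment estimate controls error, distortion and leakage. The boundary of the region follows by closure, provided the bound is positive for some admissible choice of auxiliaries. Two examples show that the original statement needs both the closure and this proviso.

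## I. Introduction

In integrated sensing and communication, one signal both carries data and helps a terminal learn about its environment. Ahmadipour, Wigger and Shamai [1] study a secure form of this task. The transmitter knows the channel state in advance [2], the receiver must estimate it [3], and part of it must be masked [4] from an eavesdropper, along with the message. Their main result, [1, Theorem 1], extends the wiretap bound of Goldfeld, Cuff and Permuter [5].

The proof in [1] follows [5]. It uses a superposition code, a likelihood encoder [6] and a typicality decoder, and it approximates the true system by a chain of three others. Secrecy rests on two imported results. One is a superposition soft-covering lemma [7], used with exponential accuracy and with high probability over the codebook. The other is a continuity argument [8] that converts total variation into mutual information. This conversion loses a factor of the order of the blocklength, so every approximation in the chain must converge quickly. Random binning [9], and the analysis of [10] for message secrecy, also measure secrecy by a distance and would need the same conversion here.

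This note removes the chain of approximations and the conversion. We keep the codebook of [5] and change the encoder. When the likelihood weights sum to less than one, the encoder does not scale them up. It uses the missing probability to send an uncoded input, which masks the state by itself. The coded part of the true law then lies pointwise below one ideal law, and the uncoded part lies below a product law. These two inequalities can be inserted directly into the definition of mutual information. The only covering statement left is that the uncoded branch has vanishing probability, at any speed. Apart from basic properties of mutual information, the proof uses only the inequalities of Jensen, Markov and Pinsker.

The moment estimate (Lemma 3) uses a known technique: condition on the transmitted codeword and apply Jensen's inequality to the others. See Gallager [11], Hayashi [12], Hou and Kramer [13], and Yassaee, Aref and Gohari [14]. Closely related Rényi bounds for this codebook appear in [10]. The probability with which our encoder uses the codebook is the usual one from maximal coupling. Our contribution is the uncoded branch and the direct leakage bound that it permits.

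## II. System Model and Main Result

All alphabets are finite, logarithms are natural, and $h$ is the binary entropy function. The model of [1] is as follows.

- The state $S^n$ is i.i.d. with law $P_S$. A memoryless channel $P_{\Xi|S}$, acting independently of the rest of the system, produces the sequence $\Xi^n$ to be protected.
- The message $M$ is independent of the state and uniform on $N_M=\lceil e^{nR_M}\rceil$ values.
- The encoder maps $(M,S^n)$ to $X^n$. It may use private randomness, as the encoder constructed in [1] does.
- A memoryless channel $P_{YZ|XS}$ delivers $Y^n$ to the receiver and $Z^n$ to the eavesdropper. The receiver forms estimates $\hat M$ and $\hat S^n$.

For a distortion function $d$ with values in $[0,d_{\max}]$, put
$$
P_e=\Pr[\hat M\ne M],\qquad \Delta=\frac1n\sum_{t=1}^n \mathbb E\, d(S_t,\hat S_t),\qquad \ell=I(M,\Xi^n;Z^n).
$$

**Definition 1.** A pair $(R_M,D)$ is *securely achievable* if some sequence of rate-$R_M$ codes has $P_e\to0$, $\ell\to0$ and $\limsup\Delta\le D$ as $n\to\infty$.

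Call a pmf $P_{UVX|S}$ *admissible* if $\Xi$ is independent of $(U,Z)$ under $P_SP_{\Xi|S}P_{UVX|S}P_{YZ|XS}$. For such a pmf, define
$$
R^*=\min\left\{\begin{array}{l}
I(U,V;Y)-I(U,V;S),\\
I(V;Y|U)-I(V;\Xi,Z|U),\\
I(U,V;Y)-I(U;S)-I(V;\Xi,Z|U)
\end{array}\right\}. \tag{1}
$$
By the chain rule, the smaller of the last two entries is
$$
I(V;Y|U)-I(V;\Xi,Z|U)+\min\{0,\,I(U;Y)-I(U;S)\}.
$$
The rate constraints of [1, Theorem 1] therefore say exactly that $R_M\le R^*$.

**Theorem 1.** *Fix an admissible pmf and a function $g$, and let $D\ge D^*:=\mathbb E\,d(S,g(U,V,Y))$.*

*(a) Every pair $(R_M,D)$ with $0\le R_M<R^*$ is securely achievable.*

*(b) Suppose that (1) is positive for this pmf or for some other admissible pmf. Then every pair $(R_M,D)$ with $0\le R_M\le R^*$ lies in the closure of the set of securely achievable pairs.*

The statement in [1] includes $R_M=R^*$ without qualification, although its proof uses strict rate inequalities. The qualifications in (b) cannot be avoided by any proof.

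**Proposition 2.** *Theorem 1(b) is false without the closure, and it is false without the positivity assumption.*

Proposition 2 is proved in the Appendix and is not used in the proof of Theorem 1.

## III. Proof of Theorem 1

Let $0\le R_M<R^*$, and choose $\eta>0$ with $R_M+2\eta<R^*$. Set
$$
R_J=I(V;\Xi,Z|U)+\eta,\qquad R_K=I(U,V;Y)-R_M-R_J-\eta .
$$
These definitions and (1) give
$$
\begin{aligned}
R_K&>I(U;S), &&\text{(2a)}\\
R_K+R_J&>I(U,V;S), &&\text{(2b)}\\
R_M+R_J&<I(V;Y|U), &&\text{(2c)}\\
R_M+R_K+R_J&<I(U,V;Y), &&\text{(2d)}\\
R_J&>I(V;\Xi,Z|U). &&\text{(2e)}
\end{aligned}
$$
Let $N_K=\lceil e^{nR_K}\rceil$ and $N_J=\lceil e^{nR_J}\rceil$.

In Subsections A–C, the letters $s,\xi,u,v,x,y,z$ and their capitals denote sequences of length $n$. We write $p$ for the $n$-fold product of the single-letter joint law, and also for its marginals and conditionals. Admissibility gives
$$
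p(\xi,z)=p(\xi)p(z),\qquad p(\xi,z|u)=p(\xi)p(z|u). \tag{3}
$$

### A. Code Construction

Draw $u_1,\dots,u_{N_K}$ independently from $p(u)$. Given these, draw $v_{mkj}$ independently from $p(v|u_k)$ for $1\le m\le N_M$, $1\le k\le N_K$ and $1\le j\le N_J$. The codewords $w_{mkj}=(u_k,v_{mkj})$ form the public codebook $\mathcal C$.

### B. Encoding and Decoding

Given $m$ and $s$, the encoder computes
$$
A_m(s)=\frac1{N_KN_J}\sum_{k,j}\frac{p(s|w_{mkj})}{p(s)}
$$
and takes one of two branches.

- *Coded branch.* It selects $(K,J)=(k,j)$ with probability
$$
\frac{p(s|w_{mkj})}{N_KN_J\,p(s)\,\max\{1,A_m(s)\}} \tag{4}
$$
and sends $X\sim p(x|w_{mkj},s)$. These probabilities sum to $\min\{1,A_m(s)\}$.
- *Uncoded branch.* With the remaining probability $(1-A_m(s))^+$, it sets $K=J=0$ and sends $X\sim p(x|s)$.

The receiver chooses the triple $(\hat M,\hat K,\hat J)$ that maximizes $p(Y|w_{mkj})$, breaking ties by a fixed rule. It obtains $\hat S$ by applying $g$ letter by letter to the decoded codeword and $Y$.

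### C. Analysis

Let $P$ be the true joint law of the codebook and all variables. Define an ideal law $Q$ as follows. Draw $\mathcal C$ as above, and draw $(M,K,J)$ uniformly from the codeword indices, independently of $\mathcal C$. Put $W=(U,V)=w_{MKJ}$, and draw $(S,\Xi,X,Y,Z)$ from $p(\cdot|W)$.

By (4), an outcome with $K\ne0$ has $P$-probability equal to its $Q$-probability divided by $\max\{1,A_M(S)\}$. Hence
$$
P\le Q\quad\text{pointwise on }\{K\ne0\}. \tag{5}
$$
On the uncoded branch, (3) gives
$$
P(K=0,\xi,z\,|\,\mathcal C,m)=\sum_s p(s)\,(1-A_m(s))^+\,p(\xi,z|s)\le p(\xi)p(z). \tag{6}
$$

We need three likelihood ratios, one each for the encoder, the receiver and the eavesdropper:
$$
A=A_M(S),\qquad
B=\sum_{(m,k,j)\ne(M,K,J)}\frac{p(Y|w_{mkj})}{p(Y|W)},\qquad
L=\frac1{N_J}\sum_j\frac{p(\Xi,Z|w_{MKj})}{p(\Xi,Z|U)} .
$$
Their denominators are positive $Q$-almost surely. By (5), they are also positive $P$-almost surely on $\{K\neq0\}$.

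**Lemma 3.** *There exist $\rho\in(0,1]$, independent of $n$, and $\epsilon_n\to0$ such that*
$$
\mathbb E_Q A^\rho\le1+\epsilon_n,\qquad \mathbb E_Q B^\rho\le\epsilon_n,\qquad \mathbb E_Q L^\rho\le1+\epsilon_n .
$$

*Proof.* Under $Q$, the tuple $(W,S,\Xi,Y,Z)$ has law $p$. Condition on this tuple and on $(M,K,J)$, and consider an index $(m,k,j)\ne(M,K,J)$. If $k=K$, then $w_{mkj}=(U,V')$ with $V'\sim p(v|U)$. If $k\ne K$, then $w_{mkj}\sim p(u,v)$. So for $T\in\{S,Y,(\Xi,Z)\}$, the conditional mean of $p(T|w_{mkj})$ is $p(T|U)$ in the first case and $p(T)$ in the second.

Counting terms, the conditional means of $A$, $B$ and $L$ are at most $1+F_1+F_2$, $F_3+F_4$ and $1+F_5$, respectively, where
$$
F_1=\frac{p(S|U)}{N_K\,p(S)},\qquad
F_2=\frac{p(S|W)}{N_KN_J\,p(S)},\qquad
F_3=\frac{N_MN_J\,p(Y|U)}{p(Y|W)},
$$
$$
F_4=\frac{N_MN_KN_J\,p(Y)}{p(Y|W)},\qquad
F_5=\frac{p(\Xi,Z|W)}{N_J\,p(\Xi,Z|U)} .
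$$
The function $x^\rho$ is concave and subadditive. By Jensen's inequality, the three bounds therefore hold with $\epsilon_n=\sum_{i=1}^5\mathbb E_QF_i^\rho$.

Rounding changes each codebook size by a factor of at most 2. Thus each $F_i$ is at most $8e^{G_1+\dots+G_n}$, where the $G_t$ are i.i.d. and take finitely many values. Their mean is negative by the $i$-th inequality of (2). The function $\rho\mapsto\mathbb Ee^{\rho G_1}$ then equals 1 at zero and has negative derivative there. One small $\rho>0$ makes it less than 1 in all five cases, and $\mathbb E_QF_i^\rho\le 8(\mathbb Ee^{\rho G_1})^n\to0$. ∎

We shall use twice the inequality
$$
\log x\le (x^\rho-1)/\rho\qquad(x>0). \tag{7}
$$

#### 1) Distortion and Error Probability

Let $\delta_n=P(K=0)=\mathbb E_P(1-A)^+$. The $Q$-law of $(\mathcal C,M,S)$ has density $A$ with respect to its $P$-law, so $\delta_n$ is the total variation distance between these two laws. Pinsker's inequality, (7) and Lemma 3 give
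$$
2\delta_n^2\le\mathbb E_Q\log A\le\epsilon_n/\rho\longrightarrow0 .
$$

Let $\mathcal E$ be the event $(\hat M,\hat K,\hat J)\ne(M,K,J)$. It contains $\{K=0\}$, and on $\{K\ne0\}$ it implies $B\ge1$. By (5) and Markov's inequality,
$$
\mathbb E_{\mathcal C}P_e\le P(\mathcal E)\le\delta_n+Q(B\ge1)\le\delta_n+\epsilon_n. \tag{8}
$$
Outside $\mathcal E$ we have $K\ne0$ and $\hat S=g(W,Y)$. Under $Q$, the estimate $g(W,Y)$ has mean distortion exactly $D^*$. So (5) also gives
$$
\mathbb E_{\mathcal C}\Delta\le D^*+d_{\max}(\delta_n+\epsilon_n). \tag{9}
$$

#### 2) Secrecy Analysis

Reveal $K$ to the eavesdropper. For each codebook, define a pmf $r$ by
$$
r(0,z)=\delta_n\,p(z),\qquad r(k,z)=(1-\delta_n)\,\frac{p(z|u_k)}{N_K}\quad(k\ge1).
$$
Then
$$
\mathbb E_{\mathcal C}\,\ell\le I_P(M,\Xi;K,Z\,|\,\mathcal C)\le\mathbb E_P\log\frac{P(K,Z|\mathcal C,M,\Xi)}{r(K,Z)}, \tag{10}
$$
because the last two expressions differ by the average relative entropy of $P_{KZ|\mathcal C}$ with respect to $r$.

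Under $P$, the sequence $\Xi$ has law $p(\xi)$ and is independent of $(\mathcal C,M)$. By (6), the ratio in (10) is therefore at most $1/\delta_n$ on $\{K=0\}$, an event we may ignore if $\delta_n=0$. On $\{K\ne0\}$, (5) and (3) give
$$
P(K,Z|\mathcal C,M,\Xi)\le\frac1{N_KN_J}\sum_j\frac{p(\Xi,Z|w_{MKj})}{p(\Xi)}=\frac{p(Z|u_K)}{N_K}\,L,
$$
so the ratio is at most $L/(1-\delta_n)$. Substitute both bounds into (10), and then apply (7), (5) and Lemma 3:
$$
\begin{aligned}
\mathbb E_{\mathcal C}\,\ell
&\le h(\delta_n)+\mathbb E_P\big[\mathbf 1\{K\ne0\}\log L\big]\\
&\le h(\delta_n)+\frac{\mathbb E_QL^\rho-(1-\delta_n)}{\rho}\\
&\le h(\delta_n)+\frac{\epsilon_n+\delta_n}{\rho}\longrightarrow0 .
\end{aligned} \tag{11}
$$

### D. Choice of a Codebook and Boundary Points

By (8), (9) and (11), there are positive numbers $\gamma_n\to0$ with $\mathbb E_{\mathcal C}\Delta\le D^*+\gamma_n$ and $\mathbb E_{\mathcal C}[P_e+\ell]\le\gamma_n^2$. For each $n$, some codebook therefore satisfies
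$$
\Delta+(P_e+\ell)/\gamma_n\le D^*+2\gamma_n .
$$
All terms are nonnegative, so these codebooks have $\limsup\Delta\le D^*$ and $P_e+\ell\to0$. This proves (a).

Part (b) follows from (a) if $R^*>0$, and it is vacuous if $R^*<0$. Suppose $R^*=0$. With probability $\lambda>0$, independently of $S$, switch to an admissible pmf for which (1) is positive, using any reconstruction function. Include the switch variable in $U$. The mixture is admissible, and each entry of (1) is at least the weighted average of its two values, hence positive. By (a), the pair $(0,D+\lambda d_{\max})$ is securely achievable. Let $\lambda\to0$. ∎

## IV. Conclusions and Discussion

The independence of $\Xi$ and $(U,Z)$ is used twice. As in [1], it allows the lower codeword to be revealed. It also provides an uncoded input that masks the state when the codebook does not cover the state well enough. The decision to use this input depends on the message and the state, but by (6) that branch contributes at most $\delta_n\log(1/\delta_n)$ to the leakage bound (10). As a result, (11) carries no factor of the blocklength or of an alphabet size, and no continuity estimate for entropy is needed.

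## Appendix: Necessity of the Boundary Conditions

We prove Proposition 2.

**The closure is needed.** Let $S,\Xi,Z,U$ be constant, and let $V=X$ be a uniform bit sent over an erasure channel with erasure probability $1/2$. Then $R^*=\frac12\log2$, and a code of exactly this rate has at least $2^{n/2}$ messages. Given an erasure pattern with $t$ surviving bits, decoding succeeds with probability at most $2^{t-n/2}$. The event $t\le n/2-1$ has probability tending to $1/2$, so $\liminf P_e\ge1/4$.

**Positivity is needed.** This example uses the following result of Chen [15, Theorem 1], later sharpened in [16]. Let $\mu$ be the uniform law on $\{0,1\}^n$. For each $\theta\in(0,1/2)$ there is a constant $c_\theta$ with the following property. For every $n$ and every input law, the $\mu$-density $F$ of the output of $n$ uses of a binary symmetric channel with crossover probability $\theta$ satisfies
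$$
\tau\,\mu\{F>\tau\}\le c_\theta\,\frac{(\log\log \tau)^{3/2}}{\sqrt{\log \tau}}\qquad(\tau>e^3). \tag{12}
$$

Take $\theta=0.1$, so that $2h(\theta)<\log2$. Let $S=(\Xi,T)$, where $\Xi$ is a uniform bit and $T$ is an independent Bernoulli($\theta$) bit. The channel is
$$
Y=X\oplus N,\qquad Z=Y\oplus\Xi,
$$
with independent Bernoulli($\theta$) noise $N$. The receiver estimates $T$ under Hamming distortion.

Choose $U$ constant, $X$ uniform and independent of $S$, $V=(X,T)$, and $g=T$. This pmf is admissible, and
$$
I(V;\Xi,Z)=I(V;Y)=\log2-h(\theta)>h(\theta)=I(V;S).
$$
Hence $R^*=D^*=0$. We show that $(0,0)$ is not in the closure of the securely achievable set.

If it were, there would be a sequence of codes with $n\to\infty$, $\Delta\to0$ and $\ell\to0$. Every code for this channel satisfies
$$
H(Y^n)\ge H(Y^n|Z^n)=H(\Xi^n|Z^n)\ge n\log2-\ell .
$$
By Pinsker's inequality, the $\mu$-density $f$ of $Y^n$ then satisfies $\|f-1\|_1\to0$ in $L^1(\mu)$.

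Fix an integer $k$ and put $a=\theta^k$. In each code, select the $k$ positions with the smallest estimation error probabilities. These probabilities sum to at most $k\Delta$. Let $E$ be the event that $T_t=1$ at all selected positions, so that $\Pr[E]=a$. Let $\mathcal G$ be the set of outputs for which $\hat T_t=1$ at all of them. If $f_E$ is the $\mu$-density of $Y^n$ given $E$, then
$$
\|af_E-f\mathbf 1_{\mathcal G}\|_1=\Pr\big[E\,\triangle\,\{Y^n\in\mathcal G\}\big]\le k\Delta\to0 .
$$
Thus $\|af_E-\mathbf 1_{\mathcal G}\|_1\to0$. It follows that $\mu(\mathcal G)\to a$ and $\mu(\mathcal G\cap\{af_E\le1/2\})\to0$. With $\tau=1/(2a)$, we obtain
$$
\liminf\ \tau\,\mu\{f_E>\tau\}\ge\tfrac12 .
$$
The noise $N^n$ is independent of $(X^n,S^n)$, so $f_E$ is an output density of the binary symmetric channel and obeys (12). For large $k$, the right side of (12) is below $1/2$, a contradiction. ∎
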